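# UNBOUNDED POTENTIALS IN THE BINARY PERCEPTRON: THE RANGE OF THE GARDNER–DERRIDA FORMULA

Claude

*Autonomous unpublished manuscript*

Talagrand proved the Gardner–Derrida formula at small density for bounded potentials $u$, and remarked that growth of order $|x|^\theta$, $\theta<2$, could be allowed. We find the best possible growth condition for potentials that are bounded below and locally Riemann integrable. The formula holds at small density whenever $u(x)\le x^2/2-5\log|x|+\log\log|x|+O(1)$ at infinity. If $O(1)$ is replaced by any function tending to infinity, it can fail at every positive density. When $Eze^{u(z)}\neq0$ for $z$ standard Gaussian, it suffices that $u(x)-x^2/2+3\log|x|\to-\infty$, and it does not suffice that this quantity stay bounded.

## 1. Introduction.

Let $\mu_N$ be the uniform probability on $\Sigma_N=\{-1,1\}^N$, let $\alpha>0$ and $M=\lfloor\alpha N\rfloor$. The variables $(\xi_i^k)_{i\le N,k\le M}$ are independent, and are either random signs (the Bernoulli model) or $N(0,1)$ (the Gaussian model). Our theorems hold for both models. Given a potential $u:\mathbb R\to\mathbb R$, set

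$$S_k=\frac1{\sqrt N}\sum_{i\le N}\xi_i^k\sigma_i,\qquad Z(u)=\int\exp\sum_{k\le M}u(S_k)\,d\mu_N(\sigma),\qquad p_N(u)=\frac1NE\log Z(u).\tag{1.1}$$

If $e^u$ were the indicator of a half-line, $Z(u)$ would be the proportion of the cube lying in $M$ random half-spaces.

The limit of $p_N(u)$ predicted by the method of Gardner and Derrida [8] is as follows. Let $z,h$ be independent $N(0,1)$ variables, and $\gamma$ their law. For $0<t<1$ put

$$U(x,t)=\log E\exp u(x+h\sqrt{1-t}),\quad \Phi=\frac{\partial U}{\partial x},\quad F(t)=EU(z\sqrt t,t),\quad \psi(t)=E\Phi^2(z\sqrt t,t).$$

Put also $F(0)=\log\int e^ud\gamma$ and $\psi(0)=b(u)^2$, where

$$b(u)=\int xe^{u(x)}d\gamma(x)\Big/\int e^ud\gamma .$$

Consider the system

$$q=\varphi(\hat q):=E\,\mathrm{th}^2(z\sqrt{\hat q}),\qquad \hat q=\alpha\psi(q),\tag{1.2}$$

and the quantity

$$\mathrm{RS}(q,\hat q)=-\tfrac12\hat q(1-q)+E\log\mathrm{ch}(z\sqrt{\hat q})+\alpha F(q).\tag{1.3}$$

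This is (1.16) of [11], with the sign of the first term corrected, and without $\log2$ because $\mu_N$ has mass one. We say that *the formula holds* at $\alpha$ if (1.2) has exactly one solution and $p_N(u)\to\mathrm{RS}(q,\hat q)$.

Talagrand [11] proved that the formula holds for $|u|\le D$ and $\alpha\le\alpha_0(D)$, under a mild regularity condition. He indicated that $|u(x)|\le D(1+|x|^\theta)$ with $\theta<2$ would also do, and set aside the Hopfield potential $\beta x^2/2$, for which one term of the Hamiltonian can have order $N$. We ask how fast $u$ can really grow before the high temperature phase disappears.

Let us first recall what has been done since. The proofs in [12, Chapter 9] and [4] allow hard constraints, but keep $u$ bounded above. For even $u$ one can use second moments, as is done in [7] when $u^+=o(x^2)$. For the largest of our potentials, however, $Ee^{u(g)+u(g')}$ is infinite as soon as the standard Gaussian variables $g,g'$ are correlated. Variational formulas valid at every density have recently been obtained for bounded Borel potentials in the Gaussian model [9] and for the Hopfield model [1]; see also [5], [6] and the references there. They optimize over all schemes of replica symmetry breaking, and leave open which potentials have a replica symmetric phase. We know of no earlier result on the critical growth.

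Throughout, **$u$ is bounded below and Riemann integrable on bounded intervals.** In particular we do not treat hard constraints. Define

$$w(x)=\frac{x^2}2-5\log(e+|x|)+\log\log(e+|x|),\qquad w^*(x)=\frac{x^2}2-3\log(e+|x|).$$

**THEOREM 1.1.** *For each $D$ there is $\alpha_0(D)>0$ such that, if $-D\le u\le D+w$, the formula holds at every $\alpha\le\alpha_0(D)$.*

One cannot add to $w$ a function tending to infinity, however slowly.

**THEOREM 1.2.** *Let $u$ be even, with $u(x)-w(x)\to\infty$ as $|x|\to\infty$ and $u(x)\le D+w(x)+\log\log(e+|x|)$. Then $(0,0)$ solves (1.2), and it is the only solution for small $\alpha$. Nevertheless, for every $\alpha>0$,*
$$\limsup_{N\to\infty}p_N(u)<\mathrm{RS}(0,0).$$

The usual test for symmetry breaking does not detect this failure. At $q=0$ the Almeida–Thouless condition reads $\alpha\big(\int(x^2-1)e^ud\gamma/\int e^ud\gamma\big)^2<1$, and here it is satisfied for small $\alpha$.

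When $b(u)\ne0$, as is the case for half-spaces, much faster growth is allowed.

**THEOREM 1.3.** *If $u(x)-w^*(x)\to-\infty$ as $|x|\to\infty$ and $b(u)\neq0$, the formula holds at every $\alpha\le\alpha_0(u)$, where $\alpha_0(u)>0$.*

This covers cases where $\int x^2e^ud\gamma$ and $\int ue^ud\gamma$ are infinite. It is again optimal.

**THEOREM 1.4.** *For each $D$ there are $b_0,c>0$ with the following property. If $|u-w^*|\le D$ and $|b(u)|\le b_0$, then for all small enough $\alpha$ the system (1.2) has a solution, and every solution satisfies*
$$\limsup_{N\to\infty}p_N(u)\le\mathrm{RS}(q,\hat q)-\frac{c\,\alpha^2}{\log(1/\alpha)}.$$

An example with $b(u)\ne0$ is $u(x)=w^*(x)+\eta\,\mathrm{th}\,x$ for small $\eta>0$.

## 2. Plan of the proofs.

The coefficients 5 and 3 have a simple heuristic explanation. The configurations that dominate $EZ$ have a proportion $\delta$ of their sums $|S_k|$ above $y$, where $\delta$ is of order $\int_{|x|>y}e^ud\gamma$. Such a configuration forces a signed sum of $\delta M$ of the vectors $\xi^k$ to be abnormally long. Typically no sum is that long once
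$$\alpha\delta y^4\gg\log(1/\delta).\tag{2.1}$$
The part of $u$ beyond $y$ is then lost, and $w$ is the growth at which this starts to happen. If $b(u)\ne0$, then $q$ has order $\alpha$, and (1.3) itself takes little account of $u$ beyond a multiple of $\sqrt{q^{-1}\log(1/q)}$. Requiring (2.1) to occur before this point leads to $w^*$.

Most of the work goes into showing that there is no other obstruction. Section 3 bounds moments of all probabilities dominated by $e^u$ times a Gaussian law; this is where the logarithms are decided. In Sections 4 and 5 we add the spins one at a time and obtain the upper bound. Upper bounds of this kind for bounded potentials are found in [5], [9]; we give a direct proof. In Section 6 we compare each constraint with a small piece of a Sherrington–Kirkpatrick (SK) Hamiltonian and obtain the lower bound. Section 7 makes (2.1) rigorous, and Section 8 concludes.

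## 3. Basic estimates.

We write $L$ for universal constants and $K$ for constants depending only on $D$. Their values may change at each occurrence. After adding a constant to $u$ and increasing $D$, we may assume in all four theorems that $f=e^u$ satisfies

$$f\ge1,\qquad 2f(y)\le\rho(y)e^{y^2/2},\qquad \rho(y)\le D(1+|y|)^{-3},\tag{3.1}$$

for a continuous function $\rho$. Set $A=\int f\,d\gamma\le K$.

A *smooth approximation* of $f$ is a $C^\infty$ function $\bar f$, equal to 1 outside a compact set, with $1\le\bar f\le\rho e^{y^2/2}$. By truncating and mollifying $f-1$ we get smooth approximations that converge to $f$ in $L^1(\gamma)$. They also converge in $L^1((1+x^2)\gamma)$ when $f$ lies in that space. This is the only use of the factor 2 in (3.1).

**LEMMA 3.1.** *If $\bar f=e^{\bar u}\ge1$, then $|p_N(u)-p_N(\bar u)|\le\alpha E|f-\bar f|(S_1)$. Moreover, the difference between the values of $p_N(u)$ in the two models tends to $0$.*

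PROOF. Replace $f$ by $\bar f$ in one constraint at a time, and use $|\log a-\log a'|\le|a-a'|$ for $a,a'\ge1$. This proves the first assertion.

Let $\bar f$ be a smooth approximation. The third derivative of $\log Z(\bar u)$ in each $\xi_i^k$ is $O(N^{-3/2})$. Exchanging these variables one by one, we see that the two values of $p_N(\bar u)$ differ by $O(N^{-1/2})$.

In the Bernoulli model, Stirling's formula gives $P(S_1=x)\le LN^{-1/2}e^{-x^2/2}$ for all $x$. Hence $Ef(S_1)1_{\{|S_1|>y\}}\le Ky^{-2}$ for $y\ge4$. The central limit theorem and Riemann integrability now give $E|f-\bar f|(S_1)\to\int|f-\bar f|d\gamma$, and the second assertion follows. □

From now on the model is Gaussian. The same argument shows that $F(t)$ is a 1-Lipschitz function of $f\in L^1(\gamma)$. In particular $F$ is continuous at $0$.

Let $\gamma_{x,t}$ be the law $N(x,1-t)$, and put
$$\mathcal E_t(z,y)=\exp\Big(\sqrt t\,zy-\frac{ty^2}2\Big)=\exp\Big(\frac{z^2}2-\frac{(z-y\sqrt t)^2}2\Big).$$
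For $x=z\sqrt t$ we have $\frac{y^2}2-\frac{(y-x)^2}{2(1-t)}=\frac{z^2}2-\frac{(z-y\sqrt t)^2}{2(1-t)}$. Therefore, for $0\le t\le1/4$,

$$f(y)\,d\gamma_{z\sqrt t,\,t}(y)\le\mathcal E_t(z,y)\rho(y)\,dy.\tag{3.2}$$

For $0<t\le1/4$, call a probability $\pi$ *admissible* for $(t,z)$ if $d\pi(y)\le\mathcal E_t(z,y)\rho(y)dy$. Define
$$\mathcal M_j(B)=\sup_{\pi\text{ admissible}}\int_B|y|^jd\pi,\qquad \Theta(t,z)=1+|z|+\mathcal M_3(\mathbb R)^{1/3},\qquad \kappa(t)=E\,\Theta(t,z)^4.$$
In this section $\ell=\log(1/t)$, $T=\sqrt{\ell/4t}$, and norms are taken in $z$.

**LEMMA 3.2.** (a) *For each fixed $j$, $\mathcal M_j(\mathbb R)\le K_j\big((1+|z|)/\sqrt t\big)^j$.*

(b) *We have $\|\mathcal M_j(B)\|_2\le\int_B|y|^je^{ty^2/2}\rho(y)dy$. The factor $e^{ty^2/2}$ is at most $2$ for $|y|\le t^{-1/2}$, and at most $t^{-1/8}$ for $|y|\le T$.*

(c) *Suppose that $\rho(y)\le\eta$ for $|y|>T$, where $t^3\le\eta\le t$. If $(j,r)=(1,2)$ or $(3,4/3)$, then*
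$$E\,\mathcal M_j(\{|y|>T\})^r\le K\eta\,T^{jr+1}/\ell .$$

PROOF. On $|y|\le4(1+|z|)/\sqrt t$ we use that $\pi$ has mass one. Elsewhere $\mathcal E_t\le e^{-ty^2/4}$. This gives (a). Part (b) is Minkowski's inequality, since $\|\mathcal E_t(\cdot,y)\|_2=e^{ty^2/2}$.

For (c), define $z_0>0$ by $e^{-z_0^2/2}=\eta/\sqrt t$, so that $\ell\le z_0^2\le5\ell$. The second expression for $\mathcal E_t$ shows that
$$\int_{|y|>T}|y|^j\mathcal E_t\,\rho\,dy\le L\,\frac\eta{\sqrt t}\,e^{z^2/2}\Big(\frac{1+|z|}{\sqrt t}\Big)^j.$$
Combining this with (a),
$$\mathcal M_j(\{|y|>T\})\le K\Big(\frac{1+|z|}{\sqrt t}\Big)^j\min\big(1,e^{(z^2-z_0^2)/2}\big).$$
Now
$$\int_0^{z_0}e^{(r-1)z^2/2}dz\le \frac L{z_0}e^{(r-1)z_0^2/2},\qquad\int_{z_0}^\infty z^{jr}e^{-z^2/2}dz\le Lz_0^{jr-1}e^{-z_0^2/2}.$$
So the $r$th moment is at most $Kt^{-jr/2}z_0^{jr-1}e^{-z_0^2/2}=K\eta(z_0/\sqrt t)^{jr+1}z_0^{-2}$. □

Let $x=z\sqrt t$. Since $f\ge1$, the probability $\pi$ proportional to $f\gamma_{x,t}$ is admissible. With primes denoting derivatives in $x$,

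$$\Phi(x,t)=\frac{\int(y-x)d\pi(y)}{1-t},\qquad \Phi'(x,t)=\frac{\operatorname{Var}\pi}{(1-t)^2}-\frac1{1-t}.\tag{3.3}$$

The function $e^U$ solves the backward heat equation, and by (a) the derivatives of $U$ grow polynomially in $x$. Itô's formula therefore gives, on $(0,1/4]$,

$$\frac{dF}{dt}=-\frac\psi2,\qquad \Big|\frac{d\psi}{dt}\Big|=\big|E(\Phi'^2-2\Phi^2\Phi')\big|\le L\kappa(t).\tag{3.4}$$

**COROLLARY 3.3.** (i) *The function $\psi$ is continuous on $[0,1/4]$, and $\psi(t)\le K/(1-t)$ on $[0,1)$. If $\alpha\le1/K$, the system (1.2) has a solution, and all its solutions satisfy $q\le\hat q\le K\alpha$.*

(ii) *If $\rho(y)\le D(1+|y|)^{-5}\log(e+|y|)$, then $\kappa\le K$.*

(iii) *If $\rho(y)=o(|y|^{-3})$, then $t\kappa(t)\to0$ as $t\to0$.*

(iv) *If $f$ is even and $\rho(y)\le D(1+|y|)^{-5}\log^2(e+|y|)$, then $\psi(t)\le Kt$ on $[0,1/4]$.*

PROOF. The range $1/K\le t\le1/4$ is covered by (a). So within $(0,1/4]$ we need only consider small $t$.

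(i) Use (b), and (c) with $\eta=DT^{-3}$. For $Y\ge1$ we get
$$\|\mathcal M_1(\{|y|>Y\})\|_2\le K(Y^{-1}+t^{3/8}+\ell^{-1/2}).$$
By (3.3), $\psi\le K$ on $(0,1/4]$, and $\Phi^2(z\sqrt t,t)$ is uniformly integrable as $t\to0$. Since $\mathcal E_t\le e^{z^2/2}$, dominated convergence gives $\Phi(z\sqrt t,t)\to b(u)$ for each $z$. Thus $\psi$ is continuous at $0$.

For $t\ge1/4$, the variable $h=(y-x)/\sqrt{1-t}$ has under $\pi$ a density at most $K\exp(x^2/2+|xh|-h^2/8)$. Hence $|\Phi|\le K(1+|x|)/\sqrt{1-t}$, which completes the bound on $\psi$.

We have $\varphi(s)\le s$, so a solution exists by the intermediate value theorem. Any solution satisfies $1-q=E\,\mathrm{ch}^{-2}(z\sqrt{\hat q})\ge1/(L\sqrt{1+\hat q})$. Then $\hat q\le K\alpha\sqrt{1+\hat q}$, and so $\hat q\le K\alpha$.

(ii) By (b), $\|\mathcal M_3([-T,T])\|_2\le K(1+t^{3/8}\ell)\le K$. For $|y|>T$, apply (c) with $\eta=KT^{-5}\ell$.

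(iii) By (b), $E\mathcal M_3([-T,T])^{4/3}\le K(t^{-1/8}T)^{4/3}=o(1/t)$. Given $a>0$, part (c) applies for small $t$ with $\eta=aT^{-3}$, and gives the bound $Ka/t$.

(iv) As $f$ is even,
$$\Big|\int_{|y|\le T}y\,d\pi\Big|=\Big|\int_{|y|\le T}y\,\mathrm{th}\frac{xy}{1-t}\,d\pi\Big|\le2\sqrt t\int_{|y|\le T}y^2|z|\mathcal E_t(z,y)\rho(y)dy.$$
Since $\|z\mathcal E_t(z,y)\|_2=\sqrt{1+4ty^2}\,e^{ty^2/2}$, the last expression has norm at most $K\sqrt t(1+t^{7/8}\ell^{5/2})$. By (c) with $\eta=KT^{-5}\ell^2$, we also have $E\mathcal M_1(\{|y|>T\})^2\le Kt$. Now use (3.3). □

## 4. A priori bounds.

In this section $f$ is a smooth approximation. The number $\varepsilon\le1/100$ is a universal constant, to be chosen in Section 5. We assume that $\alpha$ is small in terms of $D$ only, and that

$$0\le\hat q\le\varepsilon,\quad q=\varphi(\hat q),\quad\text{and either }\ \alpha\int x^2f\,d\gamma\le\frac\varepsilon3\ \text{ or }\ q\ge\alpha^2.\tag{4.1}$$

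Fix $1\le n\le N$ and $0\le s\le1$, and let $\theta=1-(n-1+s)/N$. Let $z_k,z'$ be new independent $N(0,1)$ variables, and $g_k=(\xi^k,z_k)\in\mathbb R^{N+1}$. Put
$$v=N^{-1/2}\big(\sigma_1,\dots,\sigma_{n-1},\sqrt s\,\sigma_n,0,\dots,0,\sqrt{N\theta q}\big),\qquad x_k=g_k\cdot v+h_k\sqrt{1-|v|^2},$$
$$Z_{n,s}=\int\exp\Big(\sum_{k\le M}u(x_k)+z'\sigma_n\sqrt{(1-s)\hat q}\Big)d\mu_N(\sigma)\,d\gamma^{\otimes M}(h).$$
Write $\langle\cdot\rangle$ for the corresponding Gibbs average over $(\sigma,h)$ and its replicas, and $\nu=\nu_s=E\langle\cdot\rangle$. The terms $o(1)$ and $O(\cdot)$ are uniform in $n$ and $s$, but may depend on everything else.

Since $u\ge0$, the Gibbs measure has density at most $2\exp\sum_ku(x_k)$. Also, if $\langle\cdot\rangle_{-I}$ is the average with the constraints $k\in I$ deleted, then

$$\langle\phi\rangle\le\Big\langle\phi\prod_{k\in I}f(x_k)\Big\rangle_{-I}\qquad\text{for }\phi\ge0.\tag{4.2}$$

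In particular each moment of $x_k$ under $\nu$ is $O(1)$.

**LEMMA 4.1.** *We have $\nu(\sum_kx_k^2\ge\varepsilon N)=o(1)$. This remains true if a fixed number of constraints are deleted, the sum being over those that remain.*

PROOF. Deleting constraints does not affect what follows. Let $0\le\phi(x,z)\le x^2$. By (4.2) and symmetry, for each $j$,
$$\nu\Big(\Big(\frac1N\sum_k\phi(x_k,z_k)\Big)^j\Big)\le\big(\alpha E\phi(x_1,z_1)f(x_1)\big)^j+o(1),\tag{4.3}$$
where on the right $\sigma$ is fixed and $g_1,h_1$ are standard Gaussian. In the first case of (4.1), take $\phi=x^2$, apply Markov's inequality and let $j\to\infty$.

Suppose next that $q\ge\alpha^2$ and $\theta\ge1/2$. Put $t=\theta q$ and $X=\alpha^{-2}$. Let $\phi(x,z)=0$ if $X<|x|\le4|z|/\sqrt t$, and $\phi(x,z)=x^2$ otherwise. Then
$$x^2\le\phi(x,z)+c(z),\qquad c(z)=16t^{-1}z^21_{\{4|z|>X\sqrt t\}}.$$
For small $\alpha$ we have $Ec(z)\le1$, so $\sum_kc(z_k)\le2M\le\varepsilon N/3$ with probability $1-o(1)$. By (3.1) and (3.2),
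$$E\phi(x_1,z_1)f(x_1)\le K\log X+\int_{|y|>X}y^2e^{-ty^2/4}\rho(y)dy\le K\log(1/\alpha).$$
We conclude from (4.3) as before.

Finally suppose that $\theta\le1/2$, so that $|v|^2\ge1/2$. Let $\Omega$ be the event that the matrix with rows $g_k$ has squared operator norm at most $N(1+\varepsilon/8)$. If $(1+\sqrt\alpha)^2<1+\varepsilon/8$, then $P(\Omega)\to1$.

Fix $\sigma$, let $(g_k,h_k)$ be standard Gaussian, and condition on $x=(x_k)$ with $|x|^2\ge\varepsilon N$. The vector $\sum_kx_kg_k/|x|$ is then Gaussian, with mean $|x|v$ and covariance $\mathrm{Id}-v\otimes v$. Its component along $v$ exceeds $\sqrt{\varepsilon N/4}$ except with probability $e^{-\varepsilon N/L}$, and the rest has squared length $\chi^2_N$. Thus $P(\Omega\mid x)\le2e^{-\varepsilon^2N/L}$. The bound on the Gibbs density gives
$$\nu\big(1_\Omega1_{\{|x|^2\ge\varepsilon N\}}\big)\le4A^Me^{-\varepsilon^2N/L}=o(1).\qquad\square$$

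For two replicas, set $Q_{12}=N^{-1}\sum_ku'(x_k^1)u'(x_k^2)$. That this quantity can be bounded without reference to the size of $u'$ is a key idea of [11, Section 4]. We must also avoid any reference to the size of $u$.

**LEMMA 4.2.** *We have $\nu(|Q_{12}|\ge20\varepsilon)=o(1)$.*

PROOF. Fix an even integer $j$ and an integer $d$. Let $\langle\cdot\rangle_-$ be the average with the first $j$ constraints deleted. Unmarked products are over $k\le j$. By symmetry,
$$\nu(Q_{12}^j)=\alpha^jE(W'/W)^2+o(1),\qquad W=\Big\langle\prod f(x_k)\Big\rangle_-\ge1,\quad W'=\Big\langle\prod f'(x_k)\Big\rangle_-.\tag{4.4}$$

Let $\Pi$ be the projection on the top $d$ eigenvectors of $\langle v\otimes v\rangle_-$. This matrix has trace at most 1, so $c=v^1\cdot(\mathrm{Id}-\Pi)v^2$ satisfies $\langle c^2\rangle_-\le1/d$. Put
$$a=1-|\Pi v|^2,\qquad e_k=x_k-g_k\cdot\Pi v.$$

We first show that $a\ge1/2$ most of the time. Since $\sqrt q\le1/10$, a $\frac16$-net of the unit sphere of the range of $\Pi$ and Hoeffding's inequality give $\mu_N(a<1/2)\le L^de^{-N/8}$. Where $\sum_{k>j}x_k^2\le\varepsilon N$ we have $\sum_{k>j}u(x_k)\le KM+\varepsilon N/2\le\varepsilon N$. Lemma 4.1 and the bound on the Gibbs density therefore give $E\langle1_{\{a<1/2\}}\rangle_-=o(1)$.

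Consider
$$\Xi=1_{\{a\ge1/2\}}\Big(\prod f'(x_k)-\prod\frac{e_k}af(x_k)\Big).$$
Given $\sigma$ and $\Pi$, the variables $e_k$ are independent $N(0,a)$, and independent of the vectors $\Pi g_k$. By integration by parts, the expectation of $\Xi$ in the $e_k$ vanishes. For two replicas, $e_k^1$ and $e_k^2$ have covariance $c$. The expectation of $\Xi^1\Xi^2$ in $(g_k,h_k^1,h_k^2)_{k\le j}$ is thus zero when $c=0$, and is $O(|c|)$ by Gaussian interpolation [11, Lemma 3.1]. Hence $E\langle\Xi\rangle_-^2=O(d^{-1/2})$, with a constant independent of $d$. It follows that
$$E(W'/W)^2\le2\cdot4^j\,\nu\Big(\prod e_k^2\Big)+O(d^{-1/2})+o(1).\tag{4.5}$$

Write $e_k=ax_k+\tilde e_k$, so that $e_k^2\le2x_k^2+2\tilde e_k^2$. Given $\sigma$ and $\Pi$, the variable $\tilde e_k$ is independent of $x_k$ and has variance at most $1/4$. Let $\{1,\dots,j\}$ be the disjoint union of $I$ and $J$. By (4.2), then symmetry and Lemma 4.1,
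$$\nu\Big(\prod_{k\in I}\tilde e_k^2\prod_{k\in J}x_k^2\Big)\le(A/4)^{|I|}E\Big\langle\prod_{k\in J}x_k^2\Big\rangle_{-I}\le(A/4)^{|I|}(\varepsilon/\alpha)^{|J|}+o(1).$$
Sum over $I$, insert the result in (4.5) and (4.4), and let $d\to\infty$ after $N$. We get
$$\nu(Q_{12}^j)\le2(8\varepsilon+2\alpha A)^j+o(1)\le2(10\varepsilon)^j+o(1).$$
Since $j$ is arbitrary, the lemma follows. □

## 5. Adding spins: the upper bound.

**PROPOSITION 5.1.** *There are a universal $\varepsilon>0$ and $\alpha_1(D)>0$ with the following property. Let $f$ satisfy (3.1), and let $\alpha\le\alpha_1(D)$, $0\le\hat q\le\varepsilon$ and $q=\varphi(\hat q)$. If $\alpha\int x^2f\,d\gamma\le\varepsilon/4$ or $q\ge\alpha^2$, then*
$$\limsup_{N\to\infty}p_N(u)\le\mathrm{RS}(q,\hat q).$$

Note that the second equation of (1.2) is not required.

PROOF. By Lemma 3.1 we may work with a smooth approximation satisfying (4.1). Put
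$$\Delta_{ll'}=Q_{ll'}-\hat q,\qquad\Gamma_{ll'}=(\sigma_n^l\sigma_n^{l'}-q)\Delta_{ll'}.$$
We differentiate in $s$ and integrate by parts in $g_k$, $h_k$ and $z'$, as in [12, Chapter 2]. The variance of $x_k$ does not depend on $s$, so the terms containing $u''+u'^2$ cancel. For $l\ne l'$, the covariance of $x_k^l$ and $x_k^{l'}$ has derivative $(\sigma_n^l\sigma_n^{l'}-q)/N$. We obtain

$$\frac d{ds}E\log Z_{n,s}=-\frac12\nu_s(\Gamma_{12})-\frac12\hat q(1-q).\tag{5.1}$$

Similarly, if $\phi$ is a polynomial in the $\sigma_n^l$ and $Q_{ll'}$ of $j$ replicas,

$$\frac d{ds}\nu_s(\phi)=\sum_{l<l'\le j}\nu_s(\phi\Gamma_{ll'})-j\sum_{l\le j}\nu_s(\phi\Gamma_{l,j+1})+\frac{j(j+1)}2\nu_s(\phi\Gamma_{j+1,j+2})+O(1/N).\tag{5.2}$$

The error collects the terms in which a derivative falls on $\phi$.

Let $\omega=\max_s\nu_s(\Delta_{12}^2)$. Since $Q_{12}$ is bounded, Lemma 4.2 gives $\nu_s(|\Delta_{12}|^3)\le21\varepsilon\omega+o(1)$. By (5.2) and Hölder's inequality, each of $\nu_s(\Delta_{12}^2)$ and $\nu_s(\Gamma_{12}\Gamma_{13})$ varies by at most $L\varepsilon\omega+o(1)$ on $[0,1]$.

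At $s=0$ the spin $\sigma_n$ is decoupled from the rest. As $q=\varphi(\hat q)$,
$$\nu_0(\Gamma_{12})=0,\qquad\nu_0(\Gamma_{12}\Gamma_{13})=(q-q^2)\nu_0(\Delta_{12}\Delta_{13})\le\varepsilon\omega .$$
Moreover $\Gamma_{12}^2\ge(1-q)^2\Delta_{12}^2$ and $\nu_s(\Gamma_{12}\Gamma_{34})=E\langle\Gamma_{12}\rangle^2\ge0$. Using (5.2) once more,
$$\frac d{ds}\nu_s(\Gamma_{12})=\nu_s(\Gamma_{12}^2)-4\nu_s(\Gamma_{12}\Gamma_{13})+3\nu_s(\Gamma_{12}\Gamma_{34})+o(1)\ge(1-L\varepsilon)\omega-o(1).$$
Choose $\varepsilon$ so that $L\varepsilon\le1$. Then $\nu_s(\Gamma_{12})\ge-o(1)$, and (5.1) yields
$$E\log Z_{n,1}\le E\log Z_{n,0}-\tfrac12\hat q(1-q)+o(1).$$
Now $E\log Z_{n,0}=E\log Z_{n-1,1}+E\log\mathrm{ch}(z\sqrt{\hat q})$, where $E\log Z_{0,1}$ stands for $MF(q)$. Since $Z_{N,1}=Z(u)$, summing over $n$ finishes the proof. □

## 6. Adding constraints: the lower bound.

Let $R$ be a random variable taking finitely many values in $[0,1]$, and $m(t)=P(R\le t)$. Suppose first that $f$ is a smooth approximation. Let $\Psi$ solve

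$$\partial_t\Psi+\tfrac12\big(\Psi''+m(t)\Psi'^2\big)=0,\qquad\Psi(\cdot,1)=u,\tag{6.1}$$

and set $V_u(R)=\Psi(0,0)$. On an interval where $m$ is constant, $e^{m\Psi}$ (or $\Psi$ if $m=0$) solves the backward heat equation. Hence $\Psi\ge0$, and by Hölder's inequality $V_u$ is nondecreasing in $m$ and convex in $u$.

By [10, Theorem 2.9], $V_u(R)=E\log\langle f(g)\rangle$ for a Ruelle probability cascade whose overlap is distributed as $R$. Here $g$ is the Gaussian process whose covariance is the overlap, completed to variance one by an independent variable that is integrated inside the bracket. So $V_u(R)$ is 1-Lipschitz in $f\in L^1(\gamma)$, and it extends to every $f$ satisfying (3.1).

**PROPOSITION 6.1.** *Let $0<t_0\le q\le1/8$ and $\bar\kappa=\sup_{[t_0,1/4]}\kappa$. For every $R$,*
$$V_u(R)\ge F(q)-\tfrac12\psi(q)\big(E(R-q)+t_0P(R<t_0)\big)-K\bar\kappa\,E(R-q)^2.\tag{6.2}$$

PROOF. Let $R'=(R\vee t_0)\wedge\frac14$. We claim that
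$$V_u(R)\ge EF(R')-K\bar\kappa\big(\operatorname{Var}R'+P(R>1/4)\big).\tag{6.3}$$
This implies (6.2). Indeed, expand $F$ at $q$ using (3.4), and observe that
$$|R'-q|\le|R-q|,\qquad R'\le R+t_01_{\{R<t_0\}},\qquad P(R>1/4)\le64E(R-q)^2.$$
To prove (6.3) we may assume that $f$ is a smooth approximation, because $\bar\kappa$ depends only on $\rho$. By monotonicity we may also assume that $R\ge t_0$.

*Step 1.* As in [2], consider the diffusion $dX_s=m(s)\Psi'(X_s,s)ds+dB_s$ with $X_t=x$. Denote its expectation by $\mathbb E_{x,t}$. By Girsanov's theorem, Itô's formula and (6.1), its density with respect to Wiener measure is
$$\exp\int_t^1m(s)\,d\Psi(X_s,s)=\exp\big(u(X_1)-E_R\Psi(X_{R\vee t},R\vee t)\big)\le f(X_1).\tag{6.4}$$
By (3.2), if $0<t\le1/4$ and $x=z\sqrt t$, the law of $X_1$ is admissible for $(t,z)$, whatever the law of $R$.

*Step 2.* Let $\lambda=m(1/4)$. Since $m\ge\lambda$ on $[1/4,1]$ and $f\ge1$, we have $\Psi(x,1/4)\ge\log\int f^\lambda d\gamma_{x,1/4}$. By this and convexity,
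$$V_u(R)\ge V_{\lambda u}(R')\ge V_u(R')-(1-\lambda)\mathbb E_{0,0}u(X_1),$$
where the diffusion is that of $R'$. It has no drift before time $t_0$. So Step 1 gives $\mathbb E_{0,0}u(X_1)\le K+E\Theta(t_0,z)^2\le K\bar\kappa$. We may therefore assume that $R=R'$.

*Step 3.* Fix $\tau\le1/4$, not an atom of $R$. Let $\Psi$ and $X$ now correspond to $R\wedge\tau$, so that $\Psi(\cdot,\tau)=U(\cdot,\tau)$. For $t\le\tau$ put $\chi(x,t)=\mathbb E_{x,t}\Phi^2(X_\tau,\tau)$. This function solves
$$\partial_t\chi+\tfrac12\chi''+m\Psi'\chi'=0.$$
Differentiating (6.1) in $\tau$ shows that $\partial_\tau\Psi$ solves the same equation, with terminal value $-\frac12(1-m(\tau))\Phi^2$ at time $\tau$. Hence
$$\frac d{d\tau}V_u(R\wedge\tau)=-\tfrac12(1-m(\tau))\chi(0,0).\tag{6.5}$$
Applying Itô's formula to $\chi$ along a Brownian motion without drift, we get
$$\chi(0,0)=\psi(\tau)+\int_0^\tau m(t)\,E(\Psi'\chi')(z\sqrt t,t)\,dt.\tag{6.6}$$

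*Step 4.* We show that $|\Psi'\chi'|(x,t)\le L\Theta(t,z)^4$ for $x=z\sqrt t$. Norms now refer to $\mathbb E_{x,t}$, and $\Phi,\Phi'$ are evaluated at $(X_\tau,\tau)$. Let $a=\|X_1-X_\tau\|_3$.

Given $X_\tau$, the law of $X_1$ is proportional to $f\gamma_{X_\tau,\tau}$. So (3.3) gives $\|\Phi\|_3\le4a/3$ and $\|\Phi'\|_{3/2}\le L(1+a^2)$. The process $\Psi'(X_s,s)$ is a martingale, so $\|\Psi'(X_s,s)\|_3\le4a/3$ for $t\le s\le\tau$. Consequently $\|X_\tau-x\|_3\le a/3+L$, and
$$a\le\|X_1\|_3+|x|+a/3+L .$$
By Step 1, $a\le L\Theta(t,z)$.

Next write $\chi$ as a Wiener integral, with the density (6.4) stopped at $\tau$, and differentiate in the starting point. With $\tilde R=(R\wedge\tau)\vee t$,
$$\chi'(x,t)=\mathbb E_{x,t}\Big(2\Phi\Phi'+\Phi^2\big(\Phi-E_R\Psi'(X_{\tilde R},\tilde R)\big)\Big).$$
By Hölder's inequality $|\chi'|\le L(1+a)^3$. Since $|\Psi'(x,t)|\le4a/3$, the assertion follows.

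*Step 5.* Integrate (6.5) over $[0,1/4]$, using (6.6), Step 4 and (3.4). Recalling that $m=0$ on $[0,t_0)$, we obtain
$$V_u(R)\ge EF(R)-L\bar\kappa\iint_{t<\tau}m(t)(1-m(\tau))\,dt\,d\tau .$$
The double integral equals $\frac12\operatorname{Var}R$. This proves (6.3). □

We will use three known facts. Here $R_{ll'}=\sigma^l\cdot\sigma^{l'}/N$.

(A) Add to a random Hamiltonian on $\Sigma_N$ the term $N^{3/8}\sum_{p\ge1}2^{-p}a_pH_p$, where the $H_p$ are independent centered Gaussian processes with covariances $R_{12}^p$. Suppose that the logarithm of the partition function has variance $O(N)$, uniformly over $0\le a_p\le3$. Then the error in each Ghirlanda–Guerra identity, averaged over independent $a_p$ uniform on $[1,2]$, tends to $0$ [10, Theorem 3.2].

(B) Suppose that a limit in law of arrays $(R_{ll'})_{l\ne l'}$ satisfies these identities. Then it is also a limit in law of overlap arrays of Ruelle cascades with finitely many overlap values, all in $[0,1]$ [10, Theorems 2.13–2.17].

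(C) Consider the SK model with covariance $N\beta^2R_{12}^2/2$, $\beta<1/2$, and i.i.d. Gaussian external fields distributed as $h_0$. If $q=E\,\mathrm{th}^2(\beta z\sqrt q+h_0)$, its free energy relative to $\mu_N$ tends to $\beta^2(1-q)^2/4+E\log\mathrm{ch}(\beta z\sqrt q+h_0)$ [12, Section 1.4].

**PROPOSITION 6.2.** *Let $(q,\hat q)$ solve (1.2), and let $0\le C\le1/(16\alpha)$. Suppose that for every $R$,*
$$V_u(R)\ge F(q)-\tfrac12\psi(q)E(R-q)-\tfrac12CE(R-q)^2.\tag{6.7}$$
*Then $\liminf_{N\to\infty}p_N(u)\ge\mathrm{RS}(q,\hat q)$.*

PROOF. Let $\zeta(r)=(\psi(q)-2Cq)r+Cr^2$. Its coefficients are nonnegative, because $\psi(q)=\hat q/\alpha\ge q/\alpha$. Let $Y,Y_1,\dots,Y_M$ be independent centered Gaussian processes on $\Sigma_N$ with covariance $\zeta(R_{12})$. Condition (6.7) says that
$$V_u(R)-\tfrac12\big(\zeta(1)-E\zeta(R)\big)\ge c_0:=F(q)-\tfrac12\big(\zeta(1)-\zeta(q)\big).\tag{6.8}$$

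Take a smooth approximation $\bar f=e^{\bar u}$ with $\int|f-\bar f|d\gamma\le\eta$. Start from the Hamiltonian $\sum_kY_k$ plus the perturbation in (A), and replace $Y_k$ by $\bar u(S_k)$ for $k=1,\dots,M$ in turn. At step $k$ the expected logarithm of the partition function increases by
$$d_k=E\log\langle\bar f(S_k)\rangle-E\log\langle e^{Y}\rangle,$$
where the bracket contains neither $Y_k$ nor $\bar u(S_k)$. The $d_k$ are uniformly bounded. The variance condition in (A) holds, by bounded differences for the constraints and by Gaussian concentration for the rest.

We claim that $\liminf_N\min_kE_ad_k\ge c_0-\eta$, where $E_a$ is the average over the $a_p$. Suppose not. By (A) and Markov's inequality, we can choose $k$ and $(a_p)$ along a subsequence so that $\lim d_k<c_0-\eta$, while the overlap arrays converge to one that satisfies the Ghirlanda–Guerra identities.

Both terms of $d_k$ are continuous functions of the law of the array. To see this, truncate $Y$ and approximate the logarithm by polynomials. For a cascade these terms are $V_{\bar u}(R)$ and $\frac12(\zeta(1)-E\zeta(R))$, by [10, Theorem 2.9]. Thus (B) and (6.8) give $\lim d_k\ge c_0-\eta$, a contradiction.

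The perturbation changes free energies by $o(1)$. Up to replacing $M/N$ by $\alpha$, the process $\sum_kY_k$ is an SK Hamiltonian with $\beta^2=2\alpha C\le1/8$ and centered fields of variance $\hat q-\beta^2q$. By (C),
$$\liminf_{N\to\infty}p_N(\bar u)\ge\tfrac14\beta^2(1-q)^2+E\log\mathrm{ch}(z\sqrt{\hat q})+\alpha(c_0-\eta)=\mathrm{RS}(q,\hat q)-\alpha\eta .$$
Apply Lemma 3.1 and let $\eta\to0$. □

## 7. Removing the tail of the potential.

For $y>0$, set $u_y=u1_{[-y,y]}$, $f_y=e^{u_y}$ and $\delta=\int(f-f_y)d\gamma$. The event $\Omega$ below comes from the exhaustive search test of sparse principal component analysis; see, e.g., [3].

**PROPOSITION 7.1.** *For each $\eta>0$ there is $L(\eta)$ with the following property. If*
$$0<\delta\le1/2,\qquad\alpha\delta y^2\le1,\qquad\alpha\delta y^4\ge L(\eta)\log(1/\delta),$$
*then $\limsup_N\big(p_N(u)-p_N(u_y)\big)\le\eta\alpha\delta$.*

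PROOF. Choose $0<a\le1/2$ with $a\log(e/a)\le\eta$. Let $n=\lceil a\delta M\rceil$ and $\omega=ny^2/N$. For large $N$ we have $\omega\le1$ and, if $L(\eta)$ is large enough,
$$e^{-N\omega^2/32}\le(a\delta/4e)^n.\tag{7.1}$$
For a set $J$ of $n$ constraints, let $\Omega_J$ be the event that
$$\frac1n\Big|\sum_{k\in J}\tau_k\xi^k\Big|^2\le N\Big(1+\frac\omega2\Big)\quad\text{for all signs }\tau_k,$$
and let $\Omega=\bigcap_J\Omega_J$. The upper tail of $\chi^2_N$ and (7.1) give
$$P(\Omega^c)\le(2eM/n)^ne^{-N\omega^2/32}\le2^{-n}.$$

Fix $\sigma$, and condition on $(S_k)_{k\in J}$ with all $|S_k|>y$. For $\tau_k=\operatorname{sign}S_k$, the left side in the definition of $\Omega_J$ is at least $N\omega+\chi^2_{N-1}$. So for large $N$ the conditional probability of $\Omega_J$ is at most $e^{-N\omega^2/32}\le a^n$.

Let $G=Z(u)/Z(u_y)$. Expand $f=f_y+(f-f_y)$ in each constraint. Since $f_y\ge1$,
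$$G\le\sum_{I\subset\{1,\dots,M\}}\Big\langle\prod_{k\in I}(f-f_y)(S_k)\Big\rangle_{-I},$$
where the bracket is that of $u_y$ with the constraints in $I$ deleted. In particular $EG\le(1+\delta)^M$.

Each $I$ contains $\lfloor|I|/n\rfloor$ disjoint sets $J$, and the corresponding events are conditionally independent. Hence
$$E1_\Omega G\le\sum_I\delta^{|I|}a^{|I|-n}=a^{-n}(1+a\delta)^M.$$
Apply Jensen's inequality separately on $\Omega$ and on $\Omega^c$:
$$E\log G\le n\log(1/a)+a\delta M+2^{-n}\delta M+2\le\eta\delta M+O(1).\qquad\square$$

## 8. Proofs of the theorems.

Integration by parts gives $\varphi'(s)=E\big((1-\mathrm{th}^2)(1-3\,\mathrm{th}^2)\big)(z\sqrt s)$. Thus $|\varphi'|\le1$ and $\varphi'(0)=1$.

PROOF OF THEOREM 1.1. We may take $\rho$ as in Corollary 3.3(ii), so that $\kappa\le K$. For $\alpha\le1/K$, solutions of (1.2) exist and satisfy $q\le\hat q\le K\alpha\le1/8$. By (3.4), the map $q\mapsto\varphi(\alpha\psi(q))$ has Lipschitz constant $K\alpha<1$ on $[0,1/8]$. So the solution is unique.

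Since $\int x^2f\,d\gamma\le K$, Proposition 5.1 gives the upper bound. For the lower bound, let $t_0\to0$ in (6.2). We get (6.7) with $C=K$ for all $q\in(0,1/8]$, and by continuity also for $q=0$. Proposition 6.2 then applies. □

PROOF OF THEOREM 1.2. As $b(u)=0$, the pair $(0,0)$ solves (1.2), and $\mathrm{RS}(0,0)=\alpha\log A$. For small $\alpha$, parts (i) and (iv) of Corollary 3.3 show that any solution has $q\le\hat q\le K\alpha q$. Hence it is $(0,0)$.

Now fix any $\alpha>0$. As $y\to\infty$, the hypotheses give $\delta y^2\to0$ and $\delta y^4/\log y\to\infty$. So Proposition 7.1 applies with $\eta=1/(2A)$ when $y$ is large. Bounding $p_N(u_y)$ by Jensen's inequality, we obtain
$$\limsup_{N\to\infty}p_N(u)\le\alpha\log(A-\delta)+\frac{\alpha\delta}{2A}<\alpha\log A.\qquad\square$$

PROOF OF THEOREM 1.3. We may take $\rho(y)=o(|y|^{-3})$. Write $b=b(u)$. By Corollary 3.3(i), for small $\alpha$ solutions exist, and they satisfy $\alpha b^2/2\le q\le2\alpha b^2$ and $\hat q\le2q$. On this interval $\alpha|d\psi/dt|$ tends uniformly to $0$ with $\alpha$, by (3.4) and Corollary 3.3(iii). So the solution is unique.

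For small $\alpha$ we have $q\ge\alpha^2$, and Proposition 5.1 gives the upper bound.

In (6.2) take $t_0=q/256$. Since $P(R<t_0)\le4q^{-2}E(R-q)^2$, we obtain (6.7) with $C=K\bar\kappa+\psi(q)/(64q)$. We have $\alpha\psi(q)/(64q)\le1/32$, and $\alpha\bar\kappa\to0$ by Corollary 3.3(iii). Thus Proposition 6.2 applies for small $\alpha$. □

PROOF OF THEOREM 1.4. Let $\Lambda\ge1$ be a constant, to be chosen in terms of $D$. Put
$$b_0^2=\frac1{32\Lambda},\qquad y^2=\frac\Lambda\alpha\log\frac1\alpha .$$
Below, $\alpha$ is small and the constants $K$ do not depend on $\Lambda$. By Corollary 3.3(i), solutions exist and satisfy $q\le\hat q\le2b_0^2\alpha$. Fix one. Then $e^{4qy^2}\le\alpha^{-1/4}$.

Let $\phi=f_{2y}-f_y$ and $\delta'=\int\phi\,d\gamma$. As $|u-w^*|$ is bounded,
$$1/(Ky^2)\le\delta'\le\delta\le K/y^2 .$$

We first show that (1.3) does take account of the part of $u$ beyond $y$. Write $g^\sharp(z)=\int g\,d\gamma_{z\sqrt q,\,q}$, and let $F_y$ be the function $F$ for $u_y$. By concavity of the logarithm and the Cauchy–Schwarz inequality,
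$$F(q)-F_y(q)\ge E\log\frac{f_{2y}^\sharp}{f_y^\sharp}\ge E\frac{\phi^\sharp}{f_{2y}^\sharp}\ge\frac{\delta'^2}{E\phi^\sharp f_{2y}^\sharp}.$$
Using (3.2) and the identity $E\,\mathcal E_q(z,x)\mathcal E_q(z,x')=e^{qxx'}$, we get
$$E\phi^\sharp f_{2y}^\sharp\le\delta'\Big(1+L\int_{|x|\le2y}e^{2qy|x|}\rho(x)dx\Big)\le K\delta'.$$
For the last inequality, the exponential is at most 2 when $|x|\le\sqrt y$, and the other values of $x$ contribute at most $K\alpha^{-1/4}/y\le K$. Hence there is $\eta=\eta(D)>0$, independent of $\Lambda$, such that
$$F(q)-F_y(q)\ge2\eta\delta.\tag{8.1}$$

Next, $\alpha\delta y^2\le K\alpha$, $\alpha\delta y^4\ge\Lambda\log(1/\alpha)/K$ and $\log(1/\delta)\le2\log(1/\alpha)$. We can therefore choose $\Lambda$ so that Proposition 7.1 applies with this $\eta$.

Finally $\alpha\int x^2f_y\,d\gamma\le K\alpha\log y\le\varepsilon/4$, so Proposition 5.1 applies to $u_y$ with the same pair $(q,\hat q)$. Combining these two propositions with (8.1),
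$$\limsup_{N\to\infty}p_N(u)\le\mathrm{RS}(q,\hat q)-2\eta\alpha\delta+\eta\alpha\delta .$$
Since $\delta\ge\alpha/(K\Lambda\log(1/\alpha))$, this is the required bound. □
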